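\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{The Exact Many-Cache Rate of Combinatorial Multi-access Coded Caching under MDS Placement and Bounded Cache Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the combinatorial multi-access network, each $r$-subset of $C$ caches serves one user, and each cache has room for $M$ of the $N\ge\binom Cr$ files. Let $m=N/M\ge r$ be an integer and let every file be stored with the same maximum distance separable (MDS) code. We show that the optimal rate tends to $\binom{m-1}{r}$ as $C\to\infty$, provided that a cache passes only $o(C)$ files' worth of data to each of its users. Every linear scheme meets this condition, and nonlinear schemes that meet it are covered too. Mixing MDS placements with uncoded placements or with the two-level placement of Namboodiri and Rajan does not lower the limit. The limit is at least $r!$ times smaller than that of uncoded placement and exactly $r+1$ times the usual chain-rule lower bound. For linear schemes with unrestricted placement, we show that the optimal rate at $C=r+2$ and $M=N/(r+1)$ is $\Theta(r^{-1/2})$, where the earlier bounds were $1/(r+1)$ and about $1/2$.
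\end{abstract}

\section{Introduction}
Coded caching \cite{MaN} designs cache contents so that one transmission serves many users. In its multi-access form \cite{HKD}, a user reads several caches. Muralidhar, Katyal and Rajan \cite{MKR} attached one user to every set of $r$ caches and found that the rate can stay bounded while the number of users grows like $C^r$.

Their placement stores each subfile in many caches, so a user often sees the same data more than once. They observed that this apparent waste of memory comes with more multicasting opportunities \cite[Remark 4]{MKR}. The standard way to avoid such waste is to spread each file over the caches with an MDS code \cite{Femto}. This raises two questions. Can the multicasting gain survive when any $N/M$ caches are independent? If it can, what is the best rate?

We first recall what is known about this network. Throughout, $\gamma=M/N$.

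\subsection*{Known schemes and bounds}
\subsubsection{Muralidhar-Katyal-Rajan (MKR) Scheme \cite{MKR}}
For integer $t=C\gamma$, the rate is $\binom{C}{t+r}/\binom Ct$. At $\gamma=1/m$ it tends to $(m-1)^r$ as $C\to\infty$.

\subsubsection{Brunero-Elia (BE) Bound \cite{BE}}
An acyclic index coding argument shows that the MKR scheme is optimal under uncoded placement when $N\ge\binom Cr$.

\subsubsection{Namboodiri-Rajan (NR) Scheme and Bound \cite{NR}}
A two-level coded placement (Scheme 1 of \cite{NR}) gives every user the same subfiles as the MKR placement, with $r\gamma=1-\binom{C-t}{r}/\binom Cr$. The rate is unchanged. A lower bound for arbitrary placement shows that this scheme is optimal very close to $\gamma=1/r$, and within a factor of $21$ when $r=2$ and $N\ge\binom C2$.

\subsubsection{Chain-rule Bound \cite{YMA,WBW}}
For dedicated caches, one serves the users in turn and conditions on all the caches and files seen so far. In the present network this argument gives $\frac1{r+1}\binom{m-1}{r}$ at $\gamma=1/m$ when files are encoded separately (Remark \ref{rem:chain}).

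\subsection{Our Contributions}
\begin{itemize}
\item For every integer $m$ with $r\le m\le C$, we give a linear scheme with MDS placement and $\gamma=1/m$ whose rate is arbitrarily close to $\binom{m-1}{r}$ (Theorem \ref{thm:ach}).
\item We prove a converse for every placement that encodes the files separately with a common code (Theorem \ref{thm:conv}). It conditions on what the users retrieve from the caches, which can be far less than what the caches hold.
\item The main result is that the two meet (Theorem \ref{thm:exact}). Let $N\ge\binom Cr$ and let the retrieval size be $o(C)$. Over all mixtures of MDS, uncoded and NR placements with a common code for all files, the optimal rate at $\gamma=1/m$ tends to $\binom{m-1}{r}$.
\item For linear schemes with any placement, we find the optimal rate at $C=r+2$, $\gamma=1/(r+1)$ within a factor of $16$ (Theorem \ref{thm:lin}). It follows that linear schemes cannot meet the NR bound or the chain-rule bound within a factor independent of $r$.
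\end{itemize}
We do not determine the optimal rate over all placements.

The converse builds on the chain-rule argument of \cite{YMA,WBW} and on averaging over cache orders as in \cite{BE}. One step is the direct-sum inequality familiar from communication complexity \cite{BJKS}. The operators in the scheme are modelled on the letter-deleting derivations of the shuffle algebra \cite{Reu}.

{\it Notations:} We write $[n]=\{1,\dots,n\}$. A set used as a subscript denotes a tuple, as in $Z_\U=(Z_i)_{i\in\U}$. Sizes and entropies are measured in files.

\section{The Proposed Scheme}
A server holds independent uniform files $W_1,\dots,W_N$. Cache $i\in[C]$ stores a function $Z_i$ of the files, of size at most $M$. The users are the $K=\binom Cr$ subsets $\U\subset[C]$ of size $r$, and $N\ge K$. Once the demands $d=(d_\U)$ are known, the server broadcasts a message $X$ of size at most $R$. User $\U$ must recover $W_{d_\U}$ without error from $X$ and $Z_\U$. Optimal rates are infima over all file lengths.

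A scheme has \emph{retrieval size} $\beta$ if user $\U$ can decode from $X$ and messages $\Psi_{i,\U}$, $i\in\U$, where $\Psi_{i,\U}$ is a function of $(Z_i,d)$ of size at most $\beta$. The unlimited cache links of \cite{MKR} correspond to $\beta=M$. Every linear scheme has retrieval size $1$. Indeed, its decoder has the form
\[
W_{d_\U}=A_0X+\sum_{i\in\U}A_iZ_i ,
\]
and we can take $\Psi_{i,\U}=A_iZ_i$.

A placement is \emph{file-wise} if $Z_i=(z_i(W_1),\dots,z_i(W_N))$ for some functions $z_i$. It is an \emph{MDS placement of dimension} $m\le C$ if, in addition, each $z_i(W)$ has size $1/m$ and any $m$ of them determine $W$. Any $m$ of them are then independent and uniform. The $z_i$ need not be linear.

We now fix integers $m$ and $\ell$ with $r\le m\le C$ and $\ell\ge r$, and describe the scheme.

\subsubsection*{Placement Phase}
Let $\mathbb F$ be a finite field of characteristic $2$ containing distinct elements $\lambda_1,\dots,\lambda_C$. Call the elements of $[C]\times[m]$ letters. Take one variable $a_\omega$ for each word $\omega$ of length between $1$ and $\ell$, and put $a_\omega=1$ for the empty word. Let $\A$ be the polynomial ring over $\mathbb F$ in these variables, modulo their squares. It has finite dimension over $\mathbb F$.

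For a letter $x$, let $\partial_x$ be the derivation defined by
\[
\partial_x a_{y\omega}=\begin{cases}a_\omega&\text{if the first letter $y$ equals $x$,}\\0&\text{otherwise.}\end{cases}
\]
It is well defined on $\A$ because squares have zero derivative in characteristic $2$. The weight of a monomial is the total length of its words, and $\partial_x$ lowers weight by one. Define the operators
\[
u_{(i,\alpha)}=\lambda_i^{\alpha-1}+\partial_{(i,\alpha)} .
\]
For all $a,v\in\A$ they satisfy
\begin{equation}\label{eq:leib}
u_x(av)=(\partial_xa)\,v+a\,(u_xv).
\end{equation}

Each file is cut into $P$ blocks, with $P$ given in \eqref{eq:P} below. A block is a vector $w=(w_1,\dots,w_m)\in\A^m$. For every block of every file, cache $i$ stores
\[
D_iw=\sum_{\alpha=1}^m u_{(i,\alpha)}w_\alpha\in\A .
\]
Thus $M=N/m$.

\begin{lem}\label{lem:mds}
For any set $S$ of $j\le m$ caches, a block $w$ is determined by $(D_iw)_{i\in S}$ and $w_{j+1},\dots,w_m$.
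\end{lem}
\begin{IEEEproof}
Suppose that all these values are zero and $w\neq0$. Let $\bar w_\alpha$ be the part of $w_\alpha$ of the largest weight occurring in $w$. The part of $D_iw$ of that weight is $\sum_{\alpha\le j}\lambda_i^{\alpha-1}\bar w_\alpha$, and it vanishes for all $i\in S$. This Vandermonde system forces $\bar w=0$, a contradiction.
\end{IEEEproof}

The case $j=m$ shows that the placement is MDS. The case $j=r$ shows that a user needs only the coordinates $w_{r+1},\dots,w_m$ of each demanded block.

\subsubsection*{Delivery Phase}
An \emph{address} is a sequence of caches $\sigma=(\sigma_1,\dots,\sigma_n)$ with $n\le\ell$ that has exactly $r$ distinct entries and whose last entry occurs only once. It belongs to the user formed by its entries. A proper prefix of an address has fewer than $r$ distinct entries, so no address is a proper prefix of another.

A \emph{stream} is a pair $(\sigma,y)$, where $\sigma$ is an address and $y\in[m]^{\ell-|\sigma|}$. Each user $\U$ has
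\begin{equation}\label{eq:P}
P=\sum_{\sigma\text{ belonging to }\U}m^{\ell-|\sigma|}
\end{equation}
streams. Assign them one-to-one to the blocks of $W_{d_\U}$, and let $w^{(\sigma,y)}$ be the block assigned to $(\sigma,y)$.

For each $e\in\{r+1,\dots,m\}$ and each $\alpha\in[m]^\ell$, the server sends
\begin{equation}\label{eq:Y}
Y^e_{\alpha}=\sum_{\sigma}a_{\omega(\sigma,\alpha,e)}\;w_{\alpha_1}^{(\sigma,\,\alpha_{n+1}\cdots\alpha_\ell)} .
\end{equation}
The sum is over all addresses, $n=|\sigma|$, and
\[
\omega(\sigma,\alpha,e)=(\sigma_1,\alpha_2)(\sigma_2,\alpha_3)\cdots(\sigma_{n-1},\alpha_n)(\sigma_n,e).
\]
We show that every user recovers its file.

\begin{IEEEproof}
Let $(\tau,y)$ be a stream of $\U$ and let $p=|\tau|$. Write $u_j$ and $\partial_j$ for the operators of the letter $(\tau_j,\alpha_j)$. The user computes
\[
\sum_{\alpha_1,\dots,\alpha_p}u_p\cdots u_1\,Y^e_{(\alpha_1,\dots,\alpha_p,y)} .
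\]
Consider the summand $av$ of \eqref{eq:Y} that comes from an address $\sigma$ of length $n$. Repeated use of \eqref{eq:leib} gives
\begin{multline}\label{eq:exp}
u_p\cdots u_1(av)=(\partial_p\cdots\partial_1a)\,v\\
+\sum_{j=1}^p u_p\cdots u_{j+1}\big((\partial_{j-1}\cdots\partial_1a)\,(u_jv)\big).
\end{multline}

The first term vanishes unless $\tau$ is a prefix of $\sigma$, that is, unless $\sigma=\tau$. In that case it also requires $\alpha_1=\dots=\alpha_p=e$. So the first terms add up to $w_e^{(\tau,y)}$.

The term with index $j$ vanishes unless $(\tau_1,\dots,\tau_{j-1})$ is a prefix of $\sigma$. This prefix is not an address, so $j\le n$. The term then also requires $\alpha_1=\dots=\alpha_j$. The word that remains after the first $j-1$ letters are deleted does not involve $\alpha_1,\dots,\alpha_j$. Neither does the label of the block $w$, nor do the operators $u_{j+1},\dots,u_p$. Summing over the common value of $\alpha_1,\dots,\alpha_j$ therefore replaces $u_jv$ by
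\[
\sum_{\alpha_j}u_{(\tau_j,\alpha_j)}w_{\alpha_j}=D_{\tau_j}w .
\]
This is stored in cache $\tau_j\in\U$, so the user can subtract the term.

The user thus obtains $w_e^{(\tau,y)}$ for all $e>r$ and all its streams. Lemma \ref{lem:mds} completes the decoding.
\end{IEEEproof}

\begin{thm}\label{thm:ach}
For integers $r\le m\le C$ and $M=N/m$, the above scheme is linear and has an MDS placement. Its rate does not depend on $C$ and tends to $\binom{m-1}{r}$ as $\ell\to\infty$.
\end{thm}
\begin{IEEEproof}
The rate is $(m-r)m^\ell/(mP)$. To build an address of $\U$, choose the order in which its $r$ caches first appear. After the $j$th new cache, for $j<r$, insert any sequence of the $j$ caches already seen. Hence
\[
\lim_{\ell\to\infty}\frac P{m^\ell}=\frac{r!}{m^r}\prod_{j=1}^{r-1}\frac1{1-j/m}=\binom mr^{-1}.
\]
The rate tends to $(1-r/m)\binom mr=\binom{m-1}{r}$.
\end{IEEEproof}

\begin{rem}
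The scheme uses files of $mP\dim\A$ symbols, and $\dim\A\ge2^{(Cm)^\ell}$. It establishes a rate and is not practical. The subpacketization $\binom Ct$ of the MKR scheme is far smaller.
\end{rem}

\subsection{Example}
\begin{exmp}
Let $r=2$, $m=3$ and $\ell=2$. User $\{i,j\}$ has the addresses $(i,j)$ and $(j,i)$, so a file consists of two blocks, or six elements of $\A$. The server sends the nine elements
\[
Y_{\alpha_1\alpha_2}=\sum_{k\ne l}a_{(k,\alpha_2)(l,3)}\,w^{(kl)}_{\alpha_1}.
\]
Applying $u_{(j,\alpha_2)}u_{(i,\alpha_1)}$ and summing gives
\begin{multline*}
w_3^{(ij)}+\sum_{l\ne i}a_{(l,3)}D_jw^{(il)}\\
+\sum_{\alpha_2}\sum_{k\ne l}u_{(j,\alpha_2)}\big(a_{(k,\alpha_2)(l,3)}D_iw^{(kl)}\big).
\end{multline*}
The user knows everything here except $w_3^{(ij)}$. The rate is $3/2$ for every $C\ge3$. It drops to $9/8$ for $\ell=3$ and tends to $1$.
\end{exmp}

\section{Optimality of the Proposed Scheme}
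The chain-rule bound assumes that the whole content of a cache is revealed as soon as one user has read it. However, a cache has only $\binom{C-1}{r-1}$ users, while $\binom Cr$ files are demanded. Its messages therefore say little about a typical demanded file. We show that this remains true given the content of other caches, as long as those caches are independent of it.

\subsection{A converse for file-wise placements}
Fix a file-wise placement and let $W$ be one file. For each set $\B$ of caches, choose any function $g_\B$ of $W$. We abbreviate $z_i(W)$ and $g_\B(W)$ to $z_i$ and $g_\B$. For $r\le s\le C$ define
\[
h_s=\mathbb E\,H(W\mid z_\U,g_\B),\qquad \delta_s=\mathbb E\,I(z_\U;z_\B\mid g_\B).
\]
The averages are over all disjoint pairs $(\U,\B)$ with $|\U|=r$ and $|\B|=s-r$.

\begin{thm}\label{thm:conv}
Let $N\ge K$ and $r\le k\le c\le C$. Every scheme with this placement and retrieval size $\beta$ satisfies
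\begin{equation}\label{eq:conv}
R\ge\sum_{s=r}^k\binom{s-1}{r-1}\left(h_s-\binom cr\delta_s-\varepsilon_s\right),
\end{equation}
where
\[
\varepsilon_s=\beta\,(s-r)\binom{c-1}{r-1}\Big/\binom{c-s+r}{r}.
\]
\end{thm}
\begin{IEEEproof}
Fix distinct demands and write $W_\U$ for $W_{d_\U}$. Fix a set $T$ of $c$ caches and consider only the users contained in $T$.

\emph{Step 1: the chain rule.} Order the caches of $T$. The position of a user is the position of its last cache. List the users of position at most $k$ by increasing position, breaking ties by a fixed rule on positions. There are $\binom{s-1}{r-1}$ users of position $s$.

Let $\Psi_{<\U}$ be all the messages retrieved by the users before $\U$, and let $W_{<\U}$ be their files. Define $\Psi_{\le\U}$ and $W_{\le\U}$ by including $\U$ itself. Since $X$ and $\Psi_{\le\U}$ determine $W_\U$,
\begin{multline*}
H(X\mid\Psi_{<\U},W_{<\U})\ge H(X\mid\Psi_{\le\U},W_{<\U})\\
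=H(W_\U\mid\Psi_{\le\U},W_{<\U})+H(X\mid\Psi_{\le\U},W_{\le\U}).
\end{multline*}
Summing along the list gives
\begin{equation}\label{eq:tele}
R\ge\sum_\U H(W_\U\mid\Psi_{\le\U},W_{<\U}).
\end{equation}

\emph{Step 2: one term.} For $\B\subset T$, call a user \emph{remote} if it is contained in $T\setminus\B$. Let $\Psi_\B$ be all the messages sent by caches of $\B$ to users in $T$. Let $\G_\B$ consist of
\begin{itemize}
\item every file that no remote user demands, and
\item the value $g_\B(W_{\U'})$ for every remote user $\U'$.
\end{itemize}
Neither $\Psi_\B$ nor $\G_\B$ depends on the ordering of $T$. Given $\G_\B$, the files of the remote users are independent.

Let $\U$ have position $s$, and let $\B$ be the other $s-r$ caches among the first $s$. Every earlier user meets $\B$, so $W_{<\U}$ is part of $\G_\B$. Every message in $\Psi_{\le\U}$ is either a function of $Z_\U$ or part of $\Psi_\B$. The term of $\U$ in \eqref{eq:tele} is therefore at least
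\begin{multline}\label{eq:term}
H(W_\U\mid Z_\U,\Psi_\B,\G_\B)\\
=H(W\mid z_\U,g_\B)-I(W_\U;\Psi_\B\mid Z_\U,\G_\B).
\end{multline}
The last mutual information is at most $I(W_\U,Z_\U;\Psi_\B\mid\G_\B)$. As $\Psi_\B$ is a function of $Z_\B$, this is at most
\begin{equation}\label{eq:split}
I(W_\U;\Psi_\B\mid\G_\B)+I(Z_\U;Z_\B\mid W_\U,\G_\B).
\end{equation}
The second term of \eqref{eq:split} is a sum over the files of the other remote users. It is thus at most $\binom cr I(z_\U;z_\B\mid g_\B)$.

\emph{Step 3: averaging.} For a fixed $\B$, conditional independence gives
\begin{equation}\label{eq:ds}
\sum_{\U\text{ remote}}I(W_\U;\Psi_\B\mid\G_\B)\le H(\Psi_\B).
\end{equation}
The right side is at most $\beta(s-r)\binom{c-1}{r-1}$, and there are $\binom{c-s+r}{r}$ remote users.

Now order $T$ uniformly at random. For each place in the list with position $s$, the pair $(\U,\B)$ is uniform among the disjoint pairs in $T$ of sizes $r$ and $s-r$. By \eqref{eq:ds}, the first term of \eqref{eq:split} has mean at most $\varepsilon_s$. Substituting in \eqref{eq:term} and \eqref{eq:tele}, and averaging over $T$, proves \eqref{eq:conv}.
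\end{IEEEproof}

\begin{cor}\label{cor:mds}
With an MDS placement of dimension $m\ge r$, retrieval size $\beta$ and $N\ge K$,
\[
R\ge\binom{m-1}{r}\left(1-\beta m\,\frac{\binom{C-1}{r-1}}{\binom{C-m+r}{r}}\right).
\]
For fixed $r$ and $m$, the last factor is $1-O(\beta/C)$.
\end{cor}
\begin{IEEEproof}
Take every $g_\B$ constant, $k=m$ and $c=C$. For $s\le m$ we have $\delta_s=0$, $h_s=1-r/m$ and $\varepsilon_s\le\varepsilon_m$. The coefficients in \eqref{eq:conv} add up to $\binom mr$, and $(m-r)\binom mr=m\binom{m-1}{r}$.
\end{IEEEproof}

\begin{rem}\label{rem:chain}
If $g_\B=z_\B$, then $\G_\B$ determines $\Psi_\B$, and the mutual information in \eqref{eq:term} is zero. So every file-wise placement with $\gamma=1/m$, $r\le m\le C$, satisfies
\begin{equation}\label{eq:chain}
R\ge\sum_{s=r}^m\binom{s-1}{r-1}\Big(1-\frac sm\Big)=\frac{1}{r+1}\binom{m-1}{r},
\end{equation}
whatever the retrieval size. This is the chain-rule bound. For $C=m$, the MKR placement is MDS and attains it. Under MDS placement and a fixed retrieval size $\beta\ge1$, the optimal rate therefore rises by exactly the factor $r+1$ between $C=m$ and $C\to\infty$.
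\end{rem}

\begin{rem}
Exact independence is not needed. Fix $\beta$ and $\gamma=1/m$, take $g_\B$ constant, and suppose only that $\delta_s\to0$ as $C\to\infty$ for each $s\le m$. Letting first $C$ and then $c$ grow in \eqref{eq:conv} again gives $\liminf R\ge\binom{m-1}{r}$.
\end{rem}

\subsection{The exact rate}
One could try to do better by storing different parts of a file in different ways and delivering them jointly. Call a file-wise placement \emph{mixed} if the file is divided into layers that are encoded separately, each in one of two ways.
\begin{itemize}
\item \emph{MDS layer.} The layer has an MDS placement of some dimension over all $C$ caches.
\item \emph{Subset layer.} The layer is cut into subfiles, and each subfile is assigned to a set of caches, possibly empty. A cache stores any function of the subfiles assigned to it. Each user can recover from its caches every subfile assigned to at least one of them.
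\end{itemize}
File-wise uncoded placements and the NR placement are mixed. The layers may depend on $C$, and the delivery may code across them. For $0<\mu\le1/r$ put
\[
f(\mu)=\prod_{j=1}^r\Big(\frac1{j\mu}-1\Big),\quad\text{so that}\quad f(1/m)=\binom{m-1}{r}.
\]

\begin{thm}\label{thm:exact}
Fix $r$ and $\gamma\in(0,1/r]$. Let $C\to\infty$ with $N\ge K$ and $1\le\beta=o(C)$. Let $R^*_C$ be the optimal rate of schemes with a mixed placement and retrieval size $\beta$. Then $\liminf R^*_C\ge f(\gamma)$. If $\gamma=1/m$ for an integer $m$, then
\[
\lim_{C\to\infty}R^*_C=\binom{m-1}{r}.
\]
The limit is the same if only MDS placements, or only linear schemes with these placements, are allowed.
\end{thm}
\begin{IEEEproof}
By Theorem \ref{thm:ach}, only the lower bound needs proof. The function $f$ is a product of nonnegative, decreasing, convex functions, so it is decreasing and convex. Let $\Lambda$ be a non-increasing affine function with $\Lambda\le f$ on $(0,1/r]$ and $\Lambda(\gamma)=f(\gamma)$.

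\emph{Step 1: the choice of $k$.} For $0\le x<1$,
\begin{align}
f\Big(\frac{1-x^r}{r}\Big)&=\frac{x^r}{(1-x^r)^r}\prod_{j=1}^{r-1}\Big(1+\frac{jx^r}{r-j}\Big)\nonumber\\
&\le\Big(\frac x{1-x}\Big)^r.\label{eq:nr}
\end{align}
The inequality holds because each factor of the product is at most $1+(r-1)x^r\le(1-x^r)/(1-x)$.

The polynomials $S_k(x)=\sum_{s=r}^k\binom{s-1}{r-1}x^s$ increase with $k$ to the right side of \eqref{eq:nr}, and to infinity at $x=1$. Fix $\eta>0$. By compactness of $[0,1]$, there is a $k$ such that
\begin{equation}\label{eq:k}
S_k(x)>\Lambda\Big(\frac{1-x^r}{r}\Big)-\eta\quad\text{for all }x\in[0,1].
\end{equation}
Increase $k$ until $\binom{k-1}{r}\ge\Lambda(0)$ as well. This $k$ does not depend on $C$.

\emph{Step 2: the choice of $g_\B$.} For $|\B|=s-r$, let $g_\B$ reveal all MDS layers of dimension less than $s$ and all subfiles assigned to some cache of $\B$. In each layer, either $g_\B$ determines the content of $\B$, or nothing is revealed and the $s$ caches of $\B\cup\U$ are independent. Hence $\delta_s=0$. With $c=C$ we also have $\varepsilon_s=O(\beta/C)=o(1)$ for $s\le k$.

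\emph{Step 3: the contributions.} Call each MDS layer, and each subfile of a subset layer, a piece. Let piece $p$ have size $\theta_p$, so that $\sum_p\theta_p=1$. Let $r\mu_p$ be the fraction of its entropy that a uniformly chosen user obtains from its caches. Since $H(z_\U)\le r\gamma$,
\[
\sum_p\theta_p\mu_p\le\gamma .
\]
Let $\theta_p\rho_p$ be the contribution of $p$ to $\sum_{s=r}^k\binom{s-1}{r-1}h_s$. There are four cases.
\begin{itemize}
\item An MDS layer of dimension $n<r$ has $\mu_p=1/r$ and $\rho_p=0=f(\mu_p)$.
\item An MDS layer with $r\le n\le k$ has $\mu_p=1/n$ and $\rho_p=\binom nr(1-r/n)=f(\mu_p)$.
\item An MDS layer with $n>k$ has $\rho_p=\binom kr(1-r/n)\ge\binom{k-1}{r}\ge\Lambda(\mu_p)$.
\item A subfile assigned to $(1-x)C$ caches is missed by $s$ random caches with probability $x^s+O(s^2/C)$. So $\rho_p=S_k(x)+o(1)$ and $\mu_p=(1-x^r)/r+o(1)$, uniformly in $x$, and \eqref{eq:k} applies.
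\end{itemize}
In all cases $\rho_p\ge\Lambda(\mu_p)-\eta-o(1)$, uniformly over the pieces. Theorem \ref{thm:conv} now gives
\[
R\ge\Lambda\Big(\sum_p\theta_p\mu_p\Big)-\eta-o(1)\ge f(\gamma)-\eta-o(1).
\]
Finally let $\eta\to0$.
\end{IEEEproof}

\subsection{Linear schemes with unrestricted placement}
At $\gamma=1/(r+1)$, part of the gap to the chain-rule bound persists for every linear scheme, even one that codes across files.

\begin{thm}\label{thm:lin}
Let $M=N/(r+1)$, $N\ge K$ and $C\ge r+2$. Every linear scheme has
\[
R\ge\frac1{8\sqrt{r+1}} .
\]
For $C=r+2$, there is a linear scheme with $R\le2/\sqrt{r+1}$.
\end{thm}

View the library as a vector in $L=(\mathbb F^F)^N$, where $\mathbb F$ is now any finite field.

\begin{lem}\label{lem:greedy}
Let $T_1,\dots,T_p:E\to L$ be injective linear maps, with $p\le N$. There are file indices $d_1,\dots,d_p$ such that the map $y\mapsto((T_ay)_{d_a})_{a\le p}$ has rank at least $p\dim E/(2N)$.
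\end{lem}
\begin{IEEEproof}
Choose the indices in turn. Let $E'$ be the kernel of the components chosen so far. Since $T_a$ is injective on $E'$, one of its $N$ file components has rank at least $\dim E'/N$ there. The total rank is thus at least $(1-(1-1/N)^p)\dim E$, and $1-(1-1/N)^p\ge p/(2N)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lin}]
\emph{Lower bound.} Keep $r+2$ caches and number them $0,\dots,r+1$. Name each of their users by the pair $\{j,k\}$ of caches that it misses. Let $L_{jk}\subset L$ be the common kernel of these caches other than $j$ and $k$, and let $L_j$ be the common kernel of those other than $j$. Then $\dim L_{jk}\ge NF-rMF=MF$. Decodability implies
\begin{equation}\label{eq:dec}
w\in L_{jk},\ X(w)=0\quad\Longrightarrow\quad w_{d_{jk}}=0 .
\end{equation}

Write $\max_j\dim L_j=\theta MF$ and take a $j$ attaining the maximum. The space $L_j$ lies in all $r+1$ spaces $L_{jk}$. Choose the demands of these users by Lemma \ref{lem:greedy}, with $E=L_j$ and inclusion maps. By \eqref{eq:dec}, $RF\ge(r+1)\theta MF/(2N)$, that is,
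\begin{equation}\label{eq:one}
R\ge\theta/2 .
\end{equation}

Next let $v=\lceil\sqrt{r+1}\,\rceil$. For $1\le j<v$, the kernel of $Z_0$ on $L_{0j}$ is $L_j$. So $Z_0(L_{0j})$ has dimension at least $(1-\theta)MF$, inside the space $Z_0(L)$ of dimension at most $MF$. Intersect these $v-1$ images, and let $E$ be a complement of the part of the intersection that lies in $Z_0(L_0)$. Then
\[
\dim E\ge(1-v\theta)MF .
\]
Choose linear maps $n_j:E\to L_{0j}$ with $Z_0(n_jy)=y$, and put $n_0=0$.

For $0\le j<k<v$, the map $n_k-n_j$ takes values in $L_{jk}$. It is also injective. For $j=0$ this is clear. For $j\ge1$, a common value $n_jy=n_ky$ lies in $L_{0j}\cap L_{0k}=L_0$, so $y\in Z_0(L_0)$ and $y=0$.

Choose the demands $d_{jk}$ by applying Lemma \ref{lem:greedy} to these $\binom v2$ maps. The conditions $X(n_jy)=0$ for $1\le j<v$ define a subspace of $E$ of codimension at most $(v-1)RF$. On this subspace, \eqref{eq:dec} gives $((n_k-n_j)y)_{d_{jk}}=0$ for every pair. Hence $(v-1)RF\ge\binom v2\dim E/(2N)$, which gives
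\begin{equation}\label{eq:two}
R\ge\frac{v(1-v\theta)}{4(r+1)} .
\end{equation}
Use \eqref{eq:one} if $\theta\ge1/(2v)$ and \eqref{eq:two} otherwise. Since $\sqrt{r+1}\le v\le2\sqrt{r+1}$, both cases give the claim.

\emph{Upper bound.} Let $C=r+2$ and $q=\lfloor\sqrt{r+1}\rfloor$. Index subfiles by the $q$-subsets $Q\subset[C]$. Subfile $Q$ has $C-q-1$ symbols. Encode it into symbols $z_{Q,i}$, $i\notin Q$, that add up to zero, and store $z_{Q,i}$ in cache $i$.

The user that misses caches $j<k$ knows subfile $Q$ whenever $Q$ contains $j$ or $k$. For the other subfiles it needs only $z_{Q,j}$. Mark the symbols of its demanded file by a superscript $jk$. For each $(q+1)$-subset $Q'$, send
\[
\sum_{j<k,\ j\notin Q',\ k\in Q'}z^{jk}_{Q'\setminus\{k\},\,j} .
\]
The user takes $Q'=Q\cup\{k\}$. A term $(j',k')$ with $k'\ne k$ comes from a subfile whose index contains $k$, so it is known. A term $(j',k)$ with $j'\ne j$ is stored in cache $j'$, which the user reads. Only $z^{jk}_{Q,j}$ remains.

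This scheme has
\[
\gamma=\frac{C-q}{C(C-q-1)},\qquad R=\frac{C-q}{(q+1)(C-q-1)} .
\]
Use it on a fraction $(C-q-1)/(C-1)$ of each file. On the rest use the MKR scheme with $t=1$, which has $\gamma=1/C$ and rate $1$. The combination has $\gamma=1/(r+1)$ and rate
\[
\frac1{r+1}\Big(\frac{C-q}{q+1}+q\Big)\le\frac2{\sqrt{r+1}} .
\]
\end{IEEEproof}

\section{Performance analysis}
All the schemes below serve the same $\binom Cr$ users, so each ratio of rates is also a ratio of per user rates. Table \ref{tab} lists some limiting rates.

\begin{table}[h]
\caption{Rates as $C\to\infty$ at $M/N=1/m$. The NR values are rounded.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|r|r|r|r|}
\hline
$r$&$m$&MKR&NR&Theorem \ref{thm:exact}&Bound \eqref{eq:chain}\\\hline\hline
2&3&4&1.87&1&1/3\\\hline
2&10&81&71.8&36&12\\\hline
3&10&729&497&84&21\\\hline
5&10&59049&13755&126&21\\\hline
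\end{tabular}
\end{table}

\subsection{Comparison with the MKR Scheme \cite{MKR}}
For $m>r$, the ratio of the limiting rates is
\[
(m-1)^r\Big/\binom{m-1}{r}\ge r!\,.
\]
By the BE bound, no uncoded placement avoids this loss. With many caches and long files, the multicasting gain therefore needs no replication among any $N/M$ caches. For $C=m$ the MKR scheme is better than the proposed one, as noted in Remark \ref{rem:chain}.

\subsection{Comparison with the NR Scheme \cite{NR}}
The NR rate tends to $(x/(1-x))^r$, where $x^r=1-r\gamma$. By \eqref{eq:nr}, this is at least $\binom{m-1}{r}$ at $\gamma=1/m$, and the ratio tends to $r!$ as $m\to\infty$.

For $C=r+2$ and $\gamma=1/(r+1)$, memory sharing between the NR points gives the rate $(1+1/K)/2$, and the lower bound of \cite[Theorem 3]{NR} equals $1/(r+1)$. Theorem \ref{thm:lin} shows that the best linear rate differs from each of them by a factor of order $\sqrt r$.

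\section{Conclusion}
Let $N\ge K$, let $N/M=m$ be an integer and let the retrieval size be $o(C)$. Over MDS placements, and over their mixtures with uncoded and NR placements, the optimal many-cache rate of the combinatorial network is $\binom{m-1}{r}$. A scheme with a smaller limit must use another kind of placement, or be nonlinear and retrieve an amount of order at least $C$ from a cache. Theorem \ref{thm:lin} shows that codes stored on only some of the caches are useful when $C=r+2$. Whether any placement beats $\binom{m-1}{r}$ as $C\to\infty$ remains open, as does reaching this rate with moderate subpacketization.

\end{document}
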